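# Covariance Shrinkage beyond the Frobenius Norm: A Sharp Threshold for Normal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Ledoit (1994) showed that the best linear correction of the eigenvalues of a large sample covariance matrix can be estimated, together with its error, in the Frobenius norm. We ask for which orthogonally invariant norms this can be done for the best correction of any form, chosen by an oracle who sees the true matrix.

The answer is complete for normal observations, when the population eigenvalues lie in a known compact subinterval of $(0,\infty)$ and the ratio of dimension $N$ to sample size stays away from zero, one and infinity. Give the identity norm one. Matching the oracle while estimating one's own loss is possible, uniformly, if and only if projections of rank $N^{1-\alpha}$ have vanishing norm for every $\alpha\in(0,1)$. For Schatten norms of order $p$ this means $p=o(\log N)$, and for Ky Fan norms of order $n$ it means $n=N^{1-o(1)}$. Past these two thresholds, no estimator even matches the oracle uniformly. Without normality, under Ledoit's own assumptions and with a slowly growing tuning parameter, our estimator matches the oracle in every invariant norm dominated by a fixed Schatten norm of order $p<4$.

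## 1 Introduction

### 1.1 Overview

Theorem 9 of Ledoit (1994) concerns $T$ observations on $N=O(T)$ variables. It gives an estimator that is asymptotically as accurate as the best linear combination of the sample covariance matrix and the identity, and it estimates the resulting error. We replace that benchmark by the best of all eigenvalue corrections, and the Frobenius norm by an arbitrary invariant norm.

The change of norm is the main difficulty. In the Frobenius norm, each optimal eigenvalue has its own explicit formula. In other norms, the optimal eigenvalues solve a coupled problem involving the whole unknown covariance matrix.

Section 2 establishes two properties of normal samples that take the place of a formula. Eigenvectors with neighboring eigenvalues are nearly interchangeable. Also, the sample eigenvalues determine a log-determinant of the estimation error in a stable way.

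Section 3 builds the estimator. Theorem 5, the main result, characterizes the norms for which both of Ledoit's goals can be met. It assumes normality, known positive bounds on the population eigenvalues, and $N/T$ away from zero, one and infinity. Theorem 6 drops these restrictions for norms dominated by a Schatten norm of suitable fixed order. Section 4 interprets the results for portfolios, and Section 5 lists what remains open. Appendix A collects published tools, and Appendix B holds the proofs.

### 1.2 Comparison with Existing Literature

Ledoit and Wolf (2004) published the linear theory. Ledoit and Péché (2011) found the limiting Frobenius-optimal nonlinear correction, and Ledoit and Wolf (2012, 2015, 2020) estimated it. Lam (2016) approaches it by sample splitting, and Bodnar, Derumigny and Parolya (2026) by polynomials of growing degree. These nonlinear results concern quadratic losses.

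Ledoit and Wolf (2021) and Ding, Li and Yang (2024) treat further losses whose oracles have closed forms, built from quadratic forms in individual sample eigenvectors. Ding, Li and Yang, and Lin and Pan (2024), prove that these forms converge, assuming independent components, moments of all orders and a regular spectrum. We need neither a closed form nor regularity of spectral edges.

Donoho, Gavish and Johnstone (2018) are closest to us in purpose. They derive optimal shrinkers for 26 losses, including the nuclear and operator norms, when all but finitely many population eigenvalues are equal. They establish oracle performance for the Frobenius and Stein losses. We know of no earlier oracle theorem covering general spectra and general invariant norms, nor of a characterization of the norms that admit one.

## 2 Sample Covariance Matrix

### 2.1 Model

Everything may depend on $T$, except the constants in the assumptions. Write $\tau=N^{-1}\mathrm{tr}$.

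**Assumption 1** *The columns $x_1,\dots,x_T$ of the $N\times T$ matrix $X$ are iid with mean zero and covariance matrix $\Sigma$, and $N\le AT$. We put $S=XX'/T$.*

**Assumption 2** *$\tau(\Sigma^q)\le B$ for some $q\ge2$.*

**Assumption 3** *$\mathrm{Var}(x_1'Qx_1)\le BN$ for every symmetric $Q$ of operator norm at most one.*

Conditions like the last one appear in Bai and Zhou (2008).

**Proposition 1** *Assumptions 1–3 of Ledoit (1994) imply ours with $q=4$.*

The sharp results concern a narrower setting.

**Definition 1** *Fix $0<a<b$ and a compact set $\mathcal K\subset(0,1)\cup(1,\infty)$. In the* normal model*, the observations are normal, $aI\preceq\Sigma\preceq bI$, $N\ge3$ and $N/T\in\mathcal K$.*

In the normal model, constants $C$ depend only on $a,b,\mathcal K$.

### 2.2 Norm

A norm $\nu$ on $N\times N$ matrices is *invariant* if $\nu(O_1QO_2)=\nu(Q)$ for all orthogonal $O_1,O_2$. Following Ledoit, we require $\nu(I)=1$. Examples are the Schatten norms $\|Q\|_p=(\tau|Q|^p)^{1/p}$, the operator norm $\|Q\|_\infty$, and the Ky Fan norm of order $n$, which averages the $n$ largest singular values. Ledoit's norm is $\|\cdot\|_2$. We write $\|\cdot\|_F$ for the unnormalized Frobenius norm and $\Pi_k$ for an orthogonal projection of rank $k$.

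**Definition 2** *A sequence of invariant norms is* diffuse *if $\nu(\Pi_{\lceil N^{1-\alpha}\rceil})\to0$ for every $\alpha\in(0,1)$. The* index *of $\nu$ is the smallest $\gamma\ge1/\log N$ such that*
$$\nu(Q)\le e\|Q\|_{\gamma\log N}+\gamma\|Q\|_\infty\quad\text{for all }Q.\tag{1}$$

The index is at most one, and for $\|\cdot\|_p$ it is at most $p/\log N$.

The index of a diffuse sequence tends to zero. Indeed, separating the $k$ largest singular values from the others gives $\nu(Q)\le\nu(\Pi_k)\|Q\|_\infty+(N/k)^{1/p}\|Q\|_p$. With $k=\lceil N^{1-\alpha}\rceil$ and $p=\alpha\log N$, this eventually yields (1) with $\gamma=\alpha$.

### 2.3 Sample Covariance Matrix Eigenvectors

Take $K$ disjoint intervals in $(\delta,\infty)$, each of length at most $\eta$, where $\delta>0$. Call them blocks. Let $P_j$ be the spectral projection of $S$ on block $j$, and $k_j$ its rank. Subdivide the blocks, possibly using the sample eigenvalues, to get projections $P_{jl}$ of ranks $k_{jl}$. For symmetric $W$, omitting empty blocks, put
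$$\Xi(W)=\sum_{j,l}\Big\|P_{jl}WP_{jl}-\frac{\mathrm{tr}(P_jW)}{k_j}P_{jl}\Big\|_2^2 .$$

**Theorem 1** *Under Assumption 1, let the observations be normal and $\Sigma$ invertible. Let $W$ be a measurable function of the sample eigenvalues and eigenvectors, unchanged when the eigenvectors are rotated within blocks, with $\|W\|_\infty\le1$. Then, with $C$ depending only on $A$,*
$$\mathrm E\,\Xi(W)\le\frac CN\Big(\mathrm E\sum_{j,l}\frac{k_{jl}^2}{k_j}+\frac{T\eta}{\delta}\Big).$$

This limits the gain from treating neighboring eigenvalues differently. Let $D=g(S)$ with $|g|\le M$, and obtain $\bar D$ by averaging the eigenvalues of $D$ within each block. The Cauchy–Schwarz inequality gives
$$|\tau(W(D-\bar D))|\le M\sqrt{\Xi(W)}.\tag{2}$$

### 2.4 Sample Covariance Matrix Eigenvalues

Let $s(X)$ list the square roots of the eigenvalues of $XX'/T$ in decreasing order. For an $N\times T$ standard normal matrix $Z$ and a candidate covariance matrix $\Gamma$, put
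$$S_\Gamma=\Gamma^{1/2}ZZ'\Gamma^{1/2}/T,\qquad \bar s(\Gamma)=\mathrm E\,s(\Gamma^{1/2}Z).$$
Let $\mathcal F(M,L)$ consist of the $C^1$ functions $f$ that vanish outside $[-L,L]$, satisfy $|f|\le M$, and have both $f$ and $f'$ Lipschitz with constant $L$.

**Theorem 2** *In the normal model there is a constant $M_0$ with the following property. Let $L\ge M\ge M_0$, $f\in\mathcal F(M,L)$ and $0\le t\le1/(4M)$, and define*
$$\phi_\Gamma(t)=\mathrm E\,\tau\log\big(I+t(\Gamma-f(S_\Gamma))\big).$$
*If $\Gamma_1,\Gamma_2$ have eigenvalues in $[a,b]$, then*
$$|\phi_{\Gamma_1}(t)-\phi_{\Gamma_2}(t)|\le CL^4\Big(N^{-1/50}+\max_i|\bar s_i(\Gamma_1)-\bar s_i(\Gamma_2)|\Big).$$

Ledoit points out that recovering population eigenvalues from sample eigenvalues is ill-posed. Theorem 2 isolates a quantity that can nevertheless be recovered at a polynomial rate. Its Taylor coefficients give the moments of the estimation error.

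## 3 Improved Covariance Matrix Estimation

### 3.1 Nonlinear Shrinkage of Sample Eigenvalues

Our benchmark is the oracle loss
$$\mathcal O=\min_g\nu(g(S)-\Sigma),$$
where the minimum is taken separately in each sample, over all real functions $g$. Smooth functions come close to it.

**Theorem 3** *In the normal model, let $\nu$ have index $\gamma$, and set $M=\gamma^{-1/2}$ and $L=N^{\sqrt\gamma}$. Then*
$$\mathrm E\Big[\min_{f\in\mathcal F(M,L)}\nu(f(S)-\Sigma)-\mathcal O\Big]\le C\sqrt\gamma .$$

### 3.2 Optimal Shrinkage

We first fit a population spectrum, within a set $\mathcal G$ of diagonal matrices:
$$\hat\Gamma\in\arg\min_{\Gamma\in\mathcal G}\sum_{i=1}^N|s_i(X)-\bar s_i(\Gamma)|^3.$$
In the normal model, $\mathcal G$ contains all diagonal matrices with diagonal entries in $[a,b]$. We then choose the function that would be best for normal data with this spectrum. Write $\Gamma\wedge M$ for $\Gamma$ with its eigenvalues capped at $M$, and set
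$$R(f,\Gamma)=\mathrm E\,\nu(f(S_\Gamma)-\Gamma\wedge M),\qquad \hat f\in\arg\min_{f\in\mathcal F(M,L)}R(f,\hat\Gamma).$$
The estimator and its estimated loss are
$$\hat\Sigma=\hat f(S),\qquad \hat R=R(\hat f,\hat\Gamma).$$
All minimizers are chosen measurably.

**Theorem 4** *In the setting of Theorem 3,*
$$\mathrm E\sup_{f\in\mathcal F(M,L)}\big|\nu(f(S)-\Sigma)-R(f,\hat\Gamma)\big|\le C\sqrt\gamma .$$

Say that an arbitrary estimator $\check\Sigma$ *matches the oracle* if $\sup_\Sigma\mathrm E[\nu(\check\Sigma-\Sigma)-\mathcal O]\to0$. Say that a statistic $\check R$ *estimates its loss* if $\sup_\Sigma\mathrm E|\check R-\nu(\check\Sigma-\Sigma)|\to0$. The suprema run over the normal model. We can now state the main result.

**Theorem 5** *In the normal model, the following hold.*

*(a) For every invariant norm, with $M$ and $L$ as in Theorem 3,*
$$\mathrm E\big[\nu(\hat\Sigma-\Sigma)-\mathcal O\big]+\mathrm E\big|\hat R-\nu(\hat\Sigma-\Sigma)\big|\le C\sqrt\gamma .$$

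*(b) An estimator that matches the oracle, together with a statistic that estimates its loss, exists if and only if the sequence of norms is diffuse.*

*(c) For Schatten norms of order $p\in[1,\infty]$, some estimator matches the oracle if and only if $p=o(\log N)$. For Ky Fan norms of order $n$, some estimator does so if and only if $n=N^{1-o(1)}$.*

For $\|\cdot\|_p$, the bound in (a) is at most $C\sqrt{p/\log N}$. The obstruction in (b) and (c) is that $N^{1-\alpha}$ weak factors can be hidden by a perturbation much smaller, in operator norm, than the factors themselves.

### 3.3 Generalization

The next result allows dependent coordinates, singular or unbounded population spectra, and any bounded ratio $N/T$. Let $\mathcal G$ now contain all nonnegative diagonal matrices.

**Theorem 6** *There is a universal deterministic sequence $m_T\to\infty$ with the following property. Suppose that Assumptions 1–3 hold and that $\nu\le B\|\cdot\|_p$ for a fixed $p\in[1,q)$. Take integers $M=L\le m_T$ tending to infinity. Then*
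$$\nu(\hat\Sigma-\Sigma)-\mathcal O\to0\quad\text{and}\quad\hat R-\nu(\hat\Sigma-\Sigma)\to0$$
*in quadratic mean. If $\nu=\|\cdot\|_p$ with $p>1$, and $\Sigma^*$ is the matrix attaining $\mathcal O$, then also $\|\hat\Sigma-\Sigma^*\|_p\to0$ in probability.*

By Proposition 1, this applies under the hypotheses of Ledoit's Theorem 9 for every $p<4$. His estimator has loss at least $\mathcal O$ in every sample. Taking $\nu=\|\cdot\|_2$, our mean squared error is therefore asymptotically no larger than his.

### 3.4 Comparison with Previous Work in Multivariate Statistics

Several ingredients have precedents. Fitting a spectrum to the ordered sample eigenvalues follows Ledoit and Wolf (2015). Lolas and Ying (2021) compute shrinkage by simulation in an additive model. The exchange argument in Theorem 1 is related to Sheena and Takemura (1992).

Theorem 2 uses a nonlinear variant of the rank-one spherical integral studied by Guionnet and Maïda (2005). It also uses a planting argument in the spirit of Achlioptas and Coja-Oghlan (2008), and the cube-root regularity found by Biane (1997). Passing from moments to a transport distance is familiar from Kong and Valiant (2017).

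Onatski, Moreira and Hallin (2013) show that one weak factor cannot be detected consistently. To hide many factors we add moment matching, as in Cai and Low (2011). Theorem 6 uses Lindeberg's replacement method.

## 4 Application to Portfolio Selection

An estimator $\check\Sigma$ misstates the variance of a portfolio $v$ by $v'(\check\Sigma-\Sigma)v$. Deleting off-diagonal entries cannot increase an invariant norm, so
$$\nu(\check\Sigma-\Sigma)=\max_{v_1,\dots,v_N}\nu\big(\mathrm{diag}(v_i'(\check\Sigma-\Sigma)v_i)\big)$$
over orthonormal bases. The Ky Fan loss is thus the worst average forecast error over $n$ orthonormal portfolios. In the normal model, Theorem 5 says exactly how large $n$ must be for the oracle to be within reach.

The choice of norm changes the solution. Take normal data with $N=24T$, where a quarter of the population eigenvalues equal 2 and the rest equal 1. The Frobenius oracle $D$ has eigenvalues in $[1,2]$ with average $5/4$, and $N-T$ of them coincide. Hence $\|D-\frac54I\|_1\le3T/(2N)=1/16$, and
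$$\|D-\Sigma\|_1\ge\tfrac38-\tfrac1{16}=\tfrac5{16}.$$
But $\|I-\Sigma\|_1=1/4$. In the nuclear norm, any estimator converging to the Frobenius oracle is therefore asymptotically at least 25% worse here than $\hat\Sigma$ built with $\nu=\|\cdot\|_1$.

## 5 Conclusion

Several questions remain open. The threshold is proved only in the normal model, and we do not claim that the rate $\sqrt\gamma$ is optimal. For non-diffuse norms outside the Schatten and Ky Fan families, we only rule out meeting both goals together. The sequence $m_T$ in Theorem 6 is not explicit, and we have not studied computational cost.

Within the normal model, the reach of optimal shrinkage has a simple description. One can match the oracle and estimate one's own loss exactly when the norm gives vanishing weight to every polynomially small fraction of the directions.

# Appendices

## A Tools from the Theory of Large Random Matrices

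**(T1)** If $F(Z)$ is $\Lambda$-Lipschitz for $\|\cdot\|_F$, then $\mathrm Ee^{t(F-\mathrm EF)}\le e^{t^2\Lambda^2/2}$. With probability at least $1-2e^{-t^2/2}$, the $\min(N,T)$ singular values of $Z$ lie between $|\sqrt T-\sqrt N|-t$ and $\sqrt T+\sqrt N+t$ (Davidson and Szarek, 2001).

**(T2)** If $F$ is 1-Lipschitz on $SO(k)$ for $\|\cdot\|_F$, then $\mathrm E\exp\{c_0k(F-\mathrm EF)^2\}\le2$ under Haar measure, with $c_0>0$ absolute (Meckes, 2019, Chapter 5).

**(T3)** Invariant norms satisfy $\|Q\|_1\le\nu(Q)\le\|Q\|_\infty$ and $\nu(Q_1QQ_2)\le\|Q_1\|_\infty\nu(Q)\|Q_2\|_\infty$. If $\tau(|Q_1|-t)_+\le\tau(|Q_2|-t)_+$ for all $t\ge0$, then $\nu(Q_1)\le\nu(Q_2)$. For symmetric matrices,
$$\|f(Q_1)-f(Q_2)\|_F\le\mathrm{Lip}(f)\|Q_1-Q_2\|_F$$
(Bhatia, 1997). Applying this to symmetric dilations shows that $X\mapsto f(XX'/T)$ has Frobenius Lipschitz constant at most $\sqrt{2/T}\,\mathrm{Lip}(u\mapsto f(u^2))$. Fourier inversion gives, for compactly supported $f$,
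$$\|f(Q_1)-f(Q_2)\|_\infty\le C(\|f'\|_{L^2}+\|f''\|_{L^2})\|Q_1-Q_2\|_\infty.$$

**(T4)** Suppose that $N/T\to c>0$ and the spectral distribution of $\Gamma$ converges weakly to $H$. Then that of $S_\Gamma$ converges in probability to a law $\mu_{c,H}$, which determines $H$ given $c$. It has no atoms in $(0,\infty)$, and its mass at zero is $\max(H\{0\},1-1/c)$ (Silverstein, 1995; Silverstein and Choi, 1995). For $c=0$, (T1) gives the limit $\mu_{0,H}=H$.

## B Proofs

### B.1 Theorem 1

Write $S=\sum\lambda_iu_iu_i'$, with random signs and a uniformly distributed basis of the kernel. The density of $X$ is proportional to $\exp\{-\frac T2\mathrm{tr}\,\Sigma^{-1}S\}$. So, given the eigenvalues $\lambda$, the matrix $U=(u_i)$ has Haar density proportional to $\exp\{-\frac T2\sum\lambda_iu_i'\Sigma^{-1}u_i\}$.

Put $v_i=\mathrm E[u_i'\Sigma^{-1}u_i\mid\lambda]$. When two columns of $U$ are exchanged, the density favors pairing the larger eigenvalue with the smaller quadratic form. Hence $\lambda_i>\lambda_{i'}$ implies $v_i\le v_{i'}$. Also $\lambda_iu_i'\Sigma^{-1}u_i\le\|\Sigma^{-1/2}S\Sigma^{-1/2}\|_\infty$, whose mean is bounded by (T1). If $o_j$ is the range of the $v_i$ in block $j$, monotonicity gives
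$$\mathrm E\sum_jo_j\le C/\delta.\tag{3}$$

Represent $U$ as $U_0O$, where $O\in\prod_jSO(k_j)$ rotates within blocks, and $(U_0,O)$ has the above density, evaluated at $U_0O$, relative to product Haar measure. Given $(\lambda,U_0)$, the matrix $W$ is fixed. The factors $O_j$ are then independent, with densities proportional to $e^{\Phi_j}$, where
$$\Phi_j=-\frac T2\sum_{i\text{ in block }j}(\lambda_i-\bar\lambda_j)\,u_i'\Sigma^{-1}u_i$$
and $\bar\lambda_j$ is the block average.

The Haar mean of $\Phi_j$ is zero, so the normalizing constant is at least one. The relative entropy $\mathrm{KL}_j$ of this law with respect to Haar measure is thus at most $\mathrm E[\Phi_j\mid\lambda,U_0]$. Consequently,
$$\mathrm E[\mathrm{KL}_j\mid\lambda]\le Tk_j\eta\,o_j/2.\tag{4}$$

Let $Q_j$ be the traceless part of the $j$th diagonal block of $U_0'WU_0$. Then $\|Q_j\|_\infty\le2$ and $\|Q_j\|_F^2\le k_j$. Let $F_j$ be the Frobenius norm of the part of $O_j'Q_jO_j$ lying in the diagonal sub-blocks. Thus $N\Xi(W)=\sum_jF_j^2$, and $F_j$ is 4-Lipschitz in $O_j$.

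Under Haar measure, each entry of $O_j'Q_jO_j$ has second moment at most $2\|Q_j\|_F^2/k_j^2$. So the Haar mean of $F_j^2$ is at most $2\sum_lk_{jl}^2/k_j$. The entropy inequality $\mathrm EF\le\mathrm{KL}+\log\mathrm E_{\rm Haar}e^F$ and (T2) now give
$$\mathrm E[F_j^2\mid\lambda,U_0]\le C\sum_l\frac{k_{jl}^2}{k_j}+\frac{C(1+\mathrm{KL}_j)}{k_j}.$$
The term $C/k_j$ is absorbed by the first sum. Sum over $j$ and use (3) and (4). □

### B.2 Theorem 2

Take $M_0\ge\max(b,1)$. Then $|\phi_\Gamma|\le\log2$, so we may assume $N$ large. All estimates below are uniform in $\Gamma$, whose eigenvalues we call $\sigma_j$.

Let $X=\Gamma^{1/2}Z$, $S_-=T^{-1}\sum_{i<T}x_ix_i'$ and $\xi=N^{-1/50}$. By (T1), there are constants $0<\lambda_-<\lambda_+$ such that the nonzero eigenvalues of $S_\Gamma$ and $S_-$ lie in $[2\lambda_-,\lambda_+/2]$ with probability at least $1-Ce^{-N/C}$. Define
$$G(z)=(S_--z)^{-1},\qquad\psi(z)=1+T^{-1}\mathrm{tr}\,\Gamma G(z).$$
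Let $\mathcal E$ be the set of points of $[\lambda_-,\lambda_+]$ at distance at least $\xi$ from the spectrum of $S_-$.

**Lemma 1** *With probability tending to one, every $\lambda\in\mathcal E$ satisfies $|\psi(\lambda)|\ge1/C$ and $T^{-1}\mathrm{tr}(\Gamma|G(\lambda)|)\le C$.*

*Proof.* Let $z$ be bounded, with $y=\mathrm{Im}\,z>0$. Put $\bar\psi=\mathrm E\psi$ and $\omega=z\bar\psi$. Let $G_i$ be the resolvent with $x_i$ also removed, and $\psi_i=1+x_i'G_ix_i/T$.

Both $\omega$ and $z\psi_i$ have imaginary part at least $y$. So $1/\bar\psi$, $1/\psi_i$ and $Q=\Gamma(\Gamma-\omega)^{-1}$ are all $O(1/y)$. The rank-one bound $|\mathrm{tr}\,V(G-G_i)|\le\|V\|_\infty/y$, the Efron–Stein inequality and the variance of a normal quadratic form give $\|\psi_i-\bar\psi\|_{L^2}\le CN^{-1/2}/y$.

Multiply the identity $I+zG=T^{-1}\sum_{i<T}G_ix_ix_i'/\psi_i$ by $Q$ and take expected traces. Replacing $\psi_i$ by $\bar\psi$, and then $G_i$ by $G$, gives
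$$\frac{\mathrm{tr}\,Q}{T}=\frac{\mathrm E\,\mathrm{tr}[(\Gamma-\omega)QG]}{T\bar\psi}+O(N^{-1/2}y^{-5})=1-\frac z\omega+O(N^{-1/2}y^{-5}).$$
With $a_j=\sigma_j/(\omega-\sigma_j)$, this reads
$$z-r(z)=\omega\Big(1+\frac1T\sum_ja_j\Big)=\omega+\frac1T\sum_j\sigma_j(1+a_j),\tag{5}$$
where $r$ is analytic and $|r|\le CN^{-1/2}y^{-6}$. Consider the rectangle $\lambda_-\le\mathrm{Re}\,z\le\lambda_+$, $\xi^3\le y\le1$. There $|r|\le y/2$ and, by Cauchy's estimate, $|r'|\le1$.

The imaginary part of (5) is $y-\mathrm{Im}\,r=\mathrm{Im}\,\omega\,(1-T^{-1}\sum|a_j|^2)$. Therefore $T^{-1}\sum|a_j|^2\le1$ on the rectangle, and the two forms of (5) give $1/C\le|\bar\psi|\le C$. Differentiating (5) gives $1-r'=\omega'(1-T^{-1}\sum a_j^2)$, where
$$\mathrm{Re}\Big(1-\frac1T\sum a_j^2\Big)\ge\frac2T\sum(\mathrm{Im}\,a_j)^2\ge\frac{(\mathrm{Im}\,\omega)^2}{C}.$$
Thus $(\mathrm{Im}\,\omega)^3$ is $C$-Lipschitz on the rectangle.

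By bounded differences, $\Pr(|\psi-\bar\psi|>\xi/2)\le4e^{-N\xi^8/C}$ at each point of the rectangle. Both functions are $C\xi^{-6}$-Lipschitz there. A union bound over a grid gives $\sup|\psi-\bar\psi|\le\xi$ with probability tending to one. Work on this event.

For $\lambda\in\mathcal E$, we have $|\psi(\lambda+iy)-\psi(\lambda)|\le Cy/\xi^2$. Taking $y=\xi^3$ proves the first claim and gives $\mathrm{Im}\,\omega(\lambda+i\xi^3)\le C\xi$. The Lipschitz bound then yields
$$\mathrm{Im}\,\psi(\lambda+iy)\le Cy^{1/3}\qquad(\xi^3\le y\le1).$$
The same bound holds for $y<\xi^3$, because then $y/\xi^2\le y^{1/3}$. For $y>1$, we have $\mathrm{Im}\,\psi\le C/y$. Hence
$$\frac1T\mathrm{tr}(\Gamma|G(\lambda)|)=\frac2\pi\int_0^\infty\mathrm{Im}\,\psi(\lambda+iy)\frac{dy}y\le C.\qquad\square$$

**Lemma 2** *There are constants $\varepsilon_0,C_1>0$ with the following property. Given the first $T-1$ columns, draw the last from $\mathcal N(0,\tilde\Gamma)$, where $\tilde\Gamma$ may depend on them and $(1-\varepsilon_0)\Gamma\preceq\tilde\Gamma\preceq\Gamma$. Then the event*
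$$\mathcal T=\{\max_i|s_i(X)-\bar s_i(\Gamma)|\le C_1\xi\}$$
*has probability tending to one, uniformly in $\tilde\Gamma$.*

*Proof.* For $\tilde\Gamma=\Gamma$ this follows from (T1). We compare an ordinary last column with a modified one.

For either column $x$, put $\psi_x(\lambda)=1+x'G(\lambda)x/T$. By Lemma 1, its conditional mean is within $C\varepsilon_0$ of $\psi(\lambda)$ on $\mathcal E$. Its conditional variance is at most $C/(N\xi^2)$. The set $\mathcal E$ has at most $C/\xi$ components, and on each of them $\psi_x$ is monotone and $\psi$ has constant sign. Take $\varepsilon_0$ small and apply Chebyshev's inequality at the endpoints. With probability tending to one, both functions $\psi_x$ have the sign of $\psi$ throughout $\mathcal E$.

By interlacing and the determinant formula, adding $xx'/T$ to $S_-$ raises the number of eigenvalues above $\lambda$ by $\mathbf 1\{\psi_x(\lambda)<0\}$. So the two completed matrices have the same counting function on $\mathcal E$. With probability tending to one, $\mathcal E$ contains $\lambda_\pm$, and both matrices have $\min(N,T)$ eigenvalues between these points. The others are zero.

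Their $i$th eigenvalues lie in the same interlacing interval of $S_-$. If they differed by more than $2\xi$, their midpoint would be a point of $\mathcal E$ where the counts differ. Taking square roots finishes the proof. □

Now put $\beta=t/(1-tf)$, so that $0\le\beta\le1/M$, and let $\ell(Q)=\log\det(I+\Gamma^{1/2}\beta(Q)\Gamma^{1/2})$. Factoring the determinant gives
$$N\phi_\Gamma(t)=\mathrm E\sum_i\log(1-tf(s_i(X)^2))+\mathrm E\,\ell(S_\Gamma).\tag{6}$$
By (T3), $\ell(S_\Gamma)$ and $\ell(S_-)$ are $CL^2$-Lipschitz functions of $Z$. In particular, their means differ by at most $CL^2\sqrt N$.

With $w$ uniform on the unit sphere of $\mathbb R^T$, define
$$\mathcal Z(X)=\mathrm E_w\exp\Big\{-\tfrac12w'X'\,\beta\big(X(I-ww')X'/T\big)\,Xw\Big\}.$$
This function does not involve $\Gamma$. It is invariant under left and right rotations, so we may write it as $\mathcal Z(s)$. Compare two rectangular diagonal matrices, using the last bound of (T3) for $\beta-t$. On bounded sets, this gives
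$$|\log\mathcal Z(s)-\log\mathcal Z(\tilde s)|\le CNL^3\max_i|s_i-\tilde s_i|.\tag{7}$$

The law of $X$ and the event $\mathcal T$ are invariant under right rotations. Therefore
$$\mathrm E[\mathcal Z(X)\mathbf 1_{\mathcal T}]=\mathrm E\big[e^{-x_T'\beta(S_-)x_T/2}\mathbf 1_{\mathcal T}\big]=\tilde{\mathrm E}\big[e^{-\ell(S_-)/2}\mathbf 1_{\mathcal T}\big],$$
where under $\tilde{\mathrm E}$ the last column has conditional covariance $\tilde\Gamma=(\Gamma^{-1}+\beta(S_-))^{-1}$. Since $(1-b/M)\Gamma\preceq\tilde\Gamma\preceq\Gamma$, Lemma 2 applies once $M_0\ge b/\varepsilon_0$.

By (7), the logarithm of the left side is $\log\mathcal Z(\bar s(\Gamma))+O(NL^3\xi)$. The logarithm of the right side is $-\frac12\mathrm E\ell(S_-)+O(L^4)$. Here the upper bound is (T1). The lower bound comes from restricting to $\mathcal T\cap\{\ell(S_-)\le\mathrm E\ell(S_-)+CL^2\}$, which has probability at least $1/2$ under the modified law.

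Substituting in (6), and using $\mathrm E|s_i-\bar s_i|\le CN^{-1/2}$, we obtain
$$\phi_\Gamma(t)=\frac1N\sum_i\log\big(1-tf(\bar s_i(\Gamma)^2)\big)-\frac2N\log\mathcal Z(\bar s(\Gamma))+O(L^4\xi).$$
Another use of (7) proves the theorem. □

### B.3 Theorem 3

Here and in B.4, put $p=\gamma\log N\ge1$. Then $L=e^{Mp}=N^{1/M}$ and $N\ge e^{M^2}$. All losses involved are at most $M+b$, so we may assume that $M$ exceeds any given constant.

*Truncation.* If a projection $P$ commutes with $D$, compressing $D-\Sigma$ by $I-P$ gives
$$\nu(D(I-P)-\Sigma)\le\nu(D-\Sigma)+2\nu(\Sigma P).\tag{8}$$
An oracle matrix $D$ has $\nu(D)\le2b$, so $P=\mathbf 1\{|D|>M\}$ has $\nu(P)\le2b/M$. At a cost of $4b^2/M$, we may restrict the oracle to $D=g(S)$ with $|g|\le M$.

*Averaging.* Let $\eta=L^{-1/8}$. By averaging over shifts, choose a deterministic grid of mesh $\eta$ such that the expected fraction of eigenvalues within $\eta^2$ of it is at most $2\eta$. Take as blocks the $K\le C/\eta$ cells meeting $[2\lambda_-,\lambda_+]$, subdivided into single eigenvalues. Let $P_0=I-\sum_jP_j$. Outside an event of probability $Ce^{-N/C}$, which contributes at most $C/M$, this is the projection on the kernel of $S$.

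Let $D^*$ minimize the loss among the step matrices $\sum_{j=0}^Kd_jP_j$ with $|d_j|\le M$. The optimality condition supplies a symmetric subgradient $W$ of $\nu$ at $D^*-\Sigma$, for the inner product $\tau(Q_1Q_2)$, such that $\tau(W(\bar D-D^*))\ge0$ for every such step matrix $\bar D$. Choose $W$ as a measurable function of the $P_j$. For any restricted $D$, with block average $\bar D$,
$$\nu(D-\Sigma)\ge\nu(D^*-\Sigma)+\tau(W(D-\bar D)).$$

Let $P=\mathbf 1\{|W|>\eta^{-1/4}\}$. Since $|\tau(WQ)|\le\nu(Q)$ for all symmetric $Q$, we have $\|WP\|_1\le\nu(P)\le1$. Thus $\tau P\le\eta^{1/4}$, and (1) improves the bound to $\|WP\|_1\le e\eta^{1/(4p)}+\gamma$. For the remaining part of $W$, Theorem 1 gives
$$\mathrm E\,\Xi(W(I-P))\le C\eta^{-1/2}(K/N+\eta)\le C\eta^{1/2}.$$
By (2), the expected excess loss of $D^*$ over the restricted oracle is at most
$$CM(\eta^{1/(4p)}+\gamma)=CM(e^{-M/32}+M^{-2})\le C/M.$$

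*Smoothing.* Write $D^*=g^*(S)$, where $g^*$ equals $d_0$ from $-1$ up to the first block, $d_j$ on block $j$, and zero elsewhere. Convolve $g^*$ with a smooth density supported in $[-\eta^2,\eta^2]$. The result $f$ has first and second derivatives bounded by $CM\eta^{-4}\le L$, so $f\in\mathcal F(M,L)$. Only eigenvalues within $\eta^2$ of the grid are affected. By (1) and Jensen's inequality, the expected cost is at most $2M(e(2\eta)^{1/p}+\gamma)\le C/M$. □

### B.4 Theorem 4

Write $\mathcal W_p$ for the Wasserstein distance of order $p$.

**Lemma 3** *Fix $\theta>0$. If the $j$th moments of two laws on $[-1,1]$ differ by at most $8^jN^{-\theta}$ for every $j\ge1$, then their $\mathcal W_p$ distance is at most $C_\theta\,p/\log N$ for all $p\ge1$.*

*Proof.* We may assume $(\log N)/p$ large. Lift both laws symmetrically to the circle through $y=\cos\vartheta$. The absolute coefficients of the $j$th Chebyshev polynomial sum to at most $3^j$. So the $j$th Fourier coefficients differ by at most $24^jN^{-\theta}$.

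Put $r=\lceil p\rceil+1$ and $m=\lfloor c_1(\log N)/p\rfloor$. Convolve both lifts with the density proportional to
$$\Big(\frac{\sin(m\vartheta/2)}{m\sin(\vartheta/2)}\Big)^{2r}.$$
Its degree is at most $3c_1\log N$. For small $c_1$, the convolved laws are therefore within $N^{-\theta/2}$ in total variation.

The ratio in parentheses is at least $2/\pi$ for $|\vartheta|\le\pi/m$. Its modulus is at most $\min(1,\pi/(m|\vartheta|))$ on $[-\pi,\pi]$. Hence the kernel has $p$th absolute moment at most $(C/m)^p$. Since cosine is 1-Lipschitz, the original distance is at most $C/m+2N^{-\theta/(2p)}$. □

Let $Y_f=(\Gamma-f(S_\Gamma))/(2M)$, a contraction. Let $\mu_{f,\Gamma}$ be its spectral distribution and $\bar\mu_{f,\Gamma}$ the mean of that distribution.

*Fluctuations.* By (T3), $\tau(Y_f^j)$ is $CjL^{3/2}/N$-Lipschitz in $Z$. The class $\mathcal F(M,L)$ has a uniform $N^{-1/2}$-net whose logarithmic size is at most $CL^2\sqrt N$. By (T1),
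$$\mathrm E\sup_f|\tau(Y_f^j)-\mathrm E\tau(Y_f^j)|\le CjL^3N^{-1/2}.$$
Outside an event of probability $CL^3N^{-1/4}\le C\gamma$, these suprema are at most $8^jN^{-1/4}$ for all $j$. Lemma 3 gives
$$\mathrm E\sup_f\mathcal W_p(\mu_{f,\Gamma},\bar\mu_{f,\Gamma})\le C\gamma.\tag{9}$$

*Change of spectrum.* Suppose that $\max_i|\bar s_i(\Gamma)-\bar s_i(\Sigma)|\le N^{-1/50}$. The function
$$\Delta(t)=\int\log(1+ty)\,d(\bar\mu_{f,\Gamma}-\bar\mu_{f,\Sigma})(y)$$
is analytic and bounded by 2 on $|t|\le1/2$. By Theorem 2, $|\Delta|\le N^{-1/100}$ on $[0,1/2]$.

Remove this segment from the disc of radius $1/2$. The harmonic measure of the segment is bounded below on $|t|\le1/4$. Subharmonicity of $\log|\Delta|$ therefore gives $|\Delta|\le2N^{-\theta}$ there, with $\theta>0$ absolute. By Cauchy's estimate, the $j$th moments differ by at most $2j4^jN^{-\theta}\le8^jN^{-\theta}$. Lemma 3 yields
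$$\sup_f\mathcal W_p(\bar\mu_{f,\Gamma},\bar\mu_{f,\Sigma})\le C\gamma.\tag{10}$$

*The fitted spectrum.* By (T1), $\mathrm E\sum_i|s_i(X)-\bar s_i(\Sigma)|^3\le CN^{-1/2}$. By the definition of $\hat\Gamma$,
$$\max_i|\bar s_i(\hat\Gamma)-\bar s_i(\Sigma)|^3\le8\sum_i|s_i(X)-\bar s_i(\Sigma)|^3.$$
So (10) applies to $\hat\Gamma$ outside an event of probability $CN^{-1/4}\le C\gamma$.

Finally, apply (1) to the difference of ordered eigenvalues. It shows that the norms of two symmetric contractions differ by at most $e\mathcal W_p+2\gamma$, where $\mathcal W_p$ is the distance between their spectral distributions. Compare the data with an independent sample generated from $\hat\Gamma$, and use (9) twice and (10) once. The expectation in Theorem 4 is then at most $CM\gamma=C\sqrt\gamma$. □

### B.5 Theorem 5

The loss of $\hat f$ exceeds the smallest loss in $\mathcal F(M,L)$ by at most twice the supremum in Theorem 4. Theorems 3 and 4 thus give (a), and with it sufficiency in (b).

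For Schatten norms $\nu(\Pi_k)=(k/N)^{1/p}$, and for Ky Fan norms $\nu(\Pi_k)=\min(1,k/n)$. So the conditions in (c) are exactly diffuseness. It remains to prove necessity.

**Lemma 4** *Fix $\alpha,\varepsilon\in(0,1)$ and let $k=\lceil N^{1-\alpha}\rceil$. There are a constant $\rho>0$ and, for large $N$, random matrices $\Sigma_0,\Sigma_1$ in the normal model such that*
$$\|\Sigma_0-aI\|_\infty\le2\varepsilon\rho,\qquad\|\Sigma_1-aI-\rho\Pi\|_\infty\le2\varepsilon\rho,$$
*where $\Pi$ is a random projection with rank in $[k,2k]$. The total variation distance between the two marginal laws of $X$ tends to zero.*

*Proof.* Let $m=\lceil N^{1-\alpha/2}\rceil$, $d=\lfloor c_2\log N\rfloor$ and $\theta>0$. Take the nodes $z_i=i\varepsilon\theta/d$ for $0\le i\le d$. Their Lagrange polynomials satisfy
$$|l_i(\theta)|\le\frac{(d/\varepsilon)^d}{i!\,(d-i)!}\le(2e/\varepsilon)^d.$$
Let $\pi_0$ be uniform on the nodes, and put
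$$\pi_1=\pi_0+\frac{3k}{2m}\Big(\delta_\theta-\sum_il_i(\theta)\delta_{z_i}\Big).$$
If $c_2$ is small, depending only on $\alpha$ and $\varepsilon$, then $\pi_1$ is a probability measure. Its first $d$ moments equal those of $\pi_0$.

Put $\Sigma_i=a(I+\sum_{j\le m}t_jv_jv_j')$, with independent $t_j\sim\pi_i$ and independent uniform unit vectors $v_j$. Since $m=o(N)$, (T1) shows that the matrix $(v_j)$ is within $o_P(1)$ in operator norm of one with orthonormal columns. Under $\pi_1$, the number of $t_j$ equal to $\theta$ is binomial with mean $3k/2$. For small $\theta$, membership in the model and the stated bounds thus hold with $\rho=a\theta$, with probability tending to one. Conditioning on them changes each law by $o(1)$.

We compare the unconditioned laws by changing the distribution of one $t_j$ at a time. Condition on all other terms, which give a covariance matrix $a\Gamma$ with $\Gamma\succeq I$. Let $\Lambda_t$ be the likelihood ratio of $a(\Gamma+tvv')$ to $a\Gamma$, averaged over $v$. A normal integral gives, under $a\Gamma$,
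$$\mathrm E[\Lambda_t\Lambda_u]=\mathrm E_{v,\tilde v}\big(1-tu(v'\Gamma^{-1}\tilde v)^2\big)^{-T/2}=\sum_{r\ge0}b_r(tu)^r,\qquad b_r\ge0.$$
The even moments of $v'\Gamma^{-1}\tilde v$ are at most those of $\mathcal N(0,1/N)$. So, for a small constant $\theta_0$,
$$\sum_rb_r\theta_0^{2r}\le\mathrm E\exp\{T\theta_0^2(v'\Gamma^{-1}\tilde v)^2\}\le(1-2\theta_0^2T/N)^{-1/2}\le2.$$
For $\theta<\theta_0$, moment matching gives
$$\Big\|\int\Lambda_t\,d(\pi_1-\pi_0)(t)\Big\|_{L^2}^2\le\sum_{r>d}b_r\theta^{2r}\le2(\theta/\theta_0)^{2d}.$$
The $m$ changes cost at most $m(\theta/\theta_0)^d$ in total variation. This tends to zero if the constant $\theta$ is small enough. □

If the norms are not diffuse, then $\nu(\Pi_k)\ge\kappa>0$ along a subsequence, for some $\alpha$. Couple the two experiments of Lemma 4 so that the data coincide with probability tending to one. Let $\ell_i$ and $\mathcal O_i$ be the losses of $\check\Sigma$ and of the oracle in experiment $i$. When the data coincide,
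$$\ell_0+\ell_1\ge\nu(\Sigma_1-\Sigma_0)\ge\rho(\nu(\Pi)-4\varepsilon).\tag{11}$$
Multiples of the identity are available to the oracle. Therefore
$$\mathcal O_0\le2\varepsilon\rho,\qquad\mathcal O_1\le\rho\big(\min_u\nu(\Pi-uI)+2\varepsilon\big).$$

For (b), suppose that both goals are met. When the data coincide, $\ell_1\le\ell_0+|\check R-\ell_0|+|\check R-\ell_1|$. Then (11) gives
$$\rho(\kappa-4\varepsilon)\le2\mathrm E\ell_0+o(1)\le4\varepsilon\rho+o(1),$$
which is false for $\varepsilon<\kappa/8$.

For (c), (11) shows that the two expected excess losses sum to at least
$$\rho\,\mathrm E\big[\nu(\Pi)-\min_u\nu(\Pi-uI)\big]-8\varepsilon\rho-o(1).$$
For Ky Fan norms, decrease $\alpha$ so that $n\le k$ along the subsequence. Then $u=1/2$ shows that the bracket is at least $1/2$.

For Schatten norms, $p\to\infty$ along the subsequence. With $v=\nu(\Pi)$ and $u=v/(1+v)$, we have $\|\Pi-uI\|_p\le2^{1/p}u$. The bracket is then at least $\kappa^2/2-o(1)$.

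In both cases, a small $\varepsilon$ keeps the sum bounded away from zero. □

### B.6 Theorem 6

By passing to subsequences, we may assume that $N/T\to c\ge0$ and that the spectral distribution of $\Sigma$ converges to some $H$. Put $\mu=\mu_{c,H}$. Assumptions 2 and 3 give
$$\mathrm E\|S-\Sigma\|_2^2\le\mathrm E|x_1|^4/(NT)\le CN/T.\tag{12}$$

**Lemma 5** *Let deterministic matrices $\Gamma\succeq0$ also have limiting spectral distribution $H$. Fix a product whose factors are $G=(I+S)^{-1}$ and $J=(I+\Sigma)^{-1}$. Along a further subsequence, its normalized trace and that of the corresponding product for $(S_\Gamma,\Gamma)$ converge in probability to the same constant.*

*Proof.* If $c=0$, then $\|G-J\|_2\to0$ in probability in both models, by (12) and by $\|ZZ'/T-I\|_\infty\to0$ respectively. The claim follows.

Let $c>0$. Removing a column $x$ gives $G=G_0-yy'$, where $y=G_0x/\sqrt{T+x'G_0x}$. The change in the unnormalized trace is a fixed polynomial in ratios
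$$y'Qy=\frac{x'G_0QG_0x/T}{1+x'G_0x/T},$$
with contractions $Q$ independent of $x$. Each ratio has modulus at most one. By Assumption 3, replacing its numerator and denominator by their conditional means costs $O(\sqrt N/T)$ in $L^1$.

Those means are unchanged if $x$ is replaced by a normal vector with covariance $\Sigma$, which also satisfies Assumption 3, with constant $2\tau(\Sigma^2)$. Replacing all columns in turn thus changes the expected normalized trace by $O(N^{-1/2})$. Its variance is $O(T/N^2)$, by the Efron–Stein inequality.

To compare the two normal models, take $\Sigma$ and $\Gamma$ diagonal and ordered. Then $\Sigma^{1/2}-\Gamma^{1/2}$ is a matrix of operator norm $o(1)$ plus one of rank $o(N)$. By (T3) and the rank bound, corresponding factors differ by $o_P(1)$ in $\|\cdot\|_2$. □

By diagonal extraction and polynomial approximation, the lemma extends to expressions formed from $\Sigma\wedge M$ and compactly supported continuous functions of $S$, using sums, products and continuous functions of symmetric matrices. Approximation in $\|\cdot\|_2$ also admits spectral projections of $S$ on intervals whose boundary in $[0,\infty)$ carries no mass of $\mu$.

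#### B.6.1 The fitted spectrum

Regard $s(X)$ and $\bar s(\Gamma)$ as step functions on $(0,1)$. By Lemma 5 and (T4), $s(X)$ converges to the decreasing quantile function $\chi_H$ of $\sqrt\lambda$ under $\mu$. By (12), its fourth moment is bounded, so it converges in mean in $L^3(0,1)$. The same holds for normal data, and hence for $\bar s(\Sigma)$. The definition of $\hat\Gamma$ then gives $\bar s(\hat\Gamma)\to\chi_H$ in $L^3$, in probability.

Consider any deterministic sequence with $\bar s(\Gamma)\to\chi_H$ in $L^3$. Trace duality and rotation invariance give
$$\sqrt T\sum_i\bar s_i(\Gamma)\ge\mathrm E\frac{\mathrm{tr}(\Gamma^{1/2}ZZ')}{\|Z\|_\infty}=\tau(\Gamma^{1/2})\,\mathrm E\frac{\|Z\|_F^2}{\|Z\|_\infty}\ge\frac{N\sqrt T}{C}\,\tau(\Gamma^{1/2}).$$
So the spectral distributions of $\Gamma$ are tight. This bound also ensures that $\hat\Gamma$ exists.

If $H_1$ is a limit point, (T4) and the domination $s_i\le\lambda_i(\Gamma)^{1/2}\|Z\|_\infty/\sqrt T$ give $\bar s(\Gamma)\to\chi_{H_1}$ almost everywhere. Thus $H_1=H$ by (T4). Using almost surely convergent subsequences, we conclude that the spectral distribution of $\hat\Gamma$ tends to $H$ in probability.

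Fix $M=L$. For each $f$, Lemma 5 shows that $f(S)-\Sigma\wedge M$ and its simulated counterpart have the same compactly supported limiting spectral distribution. Their norms differ by at most $B\mathcal W_p\to0$. Since $\mathcal F(M,M)$ is compact in the uniform norm,
$$\mathrm E\sup_{f\in\mathcal F(M,M)}\big|\nu(f(S)-\Sigma\wedge M)-R(f,\hat\Gamma)\big|^2\to0.\tag{13}$$

This argument used only $q=2$, and it applies to every sequence of models and norms. For each integer $n$, (13) is therefore uniform over $A,B,p\le n$ and integers $M\le n$. Choose $m_T\to\infty$ so slowly that this uniform bound, at $n=m_T$, tends to zero. Then (13) holds for the sequences $M$ in the theorem.

#### B.6.2 Approximation of the oracle

We show that for each $\varepsilon>0$ there are fixed $M,L$ with
$$\limsup_T\mathrm E\Big[\min_{f\in\mathcal F(M,L)}\nu(f(S)-\Sigma)-\mathcal O\Big]\le\varepsilon.\tag{14}$$
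Since $p<q$, Hölder's inequality makes $\nu(\Sigma V)$ uniformly small for contractions $V$ with $\|V\|_2$ small. In particular, $\nu(\Sigma-\Sigma\wedge M)$ is small for large $M$.

If $c=0$, take a smooth compactly supported $f$ that equals $\lambda$ on a long interval $[0,\lambda^*]$ and lies between $0$ and $\lambda$ beyond it. Then (12) and (T3) give (14). From now on, $c>0$.

*Truncation.* An oracle matrix has $\|D\|_1\le2\nu(\Sigma)\le C$. By (8), at arbitrarily small limiting cost, we may require $|g|\le M$ and $g=0$ above some large $\lambda^*$. We may also require $g$ to be constant on a short interval $[0,\delta]$. To see this, let $P_0=\mathbf 1_{[0,\delta]}(S)$ and consider the two cases of (T4).

If $\mu\{0\}=1-1/c$, the limiting fraction of eigenvalues in $(0,\delta]$ is at most $\mu(0,\delta]$, because the kernel has dimension at least $N-T$. Replacing $g$ by $g(0)$ there costs little.

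If $\mu\{0\}=H\{0\}$, let $P=\mathbf 1_{[0,\delta^2]}(\Sigma)$. Then $\mathrm E\tau(P(I-P_0))\le\tau(P\Sigma)/\delta\le\delta$, and
$$\|(I-P)P_0\|_2^2=\tau P_0-\tau P+\tau(P(I-P_0))$$
has limiting mean at most $\mu(0,\delta]+\delta$. So $\nu(\Sigma P_0)$ is small, and (8) lets us set $g=0$ on $[0,\delta]$.

*Averaging.* Partition $(\delta,\lambda^*]$ into $K$ blocks of length at most $\eta$. Subdivide them into intervals of $\mu$-mass at most $\eta/K$, which (T4) permits. Put $\Theta=\Sigma\wedge M$ and $D_d=\sum_{j=0}^Kd_jP_j$ for $d\in[-M,M]^{K+1}$. Let $h$ be smooth and convex with $|h'|\le1$, and let $W_d=h'(D_d-\Theta)$. Expanding the definition,
$$\Xi(W_d)=\sum_{j,l}\tau(P_{jl}W_dP_{jl}W_d)-\sum_{j\ge1}\frac{\tau(P_jW_d)^2}{\tau P_j}.$$
Each fraction is at most $\tau P_j$, so vanishing denominators cause no difficulty.

By Lemma 5, this quantity has the same constant limit as for normal data with covariance $\Sigma+I/T$. By Theorem 1, that limit is at most $C\eta(1+1/(c\delta))$. The bound is uniform in $d$, because $\sqrt{\Xi(W_d)}$ is Lipschitz in $d$ by (T3).

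Fix $\zeta>0$ and take $\eta$ small. The gradient of $\tau h$ at $\bar D-\Theta$ is one of the $W_d$. By convexity and (2), with probability tending to one, every restricted $D$ satisfies
$$\tau h(\bar D-\Theta)\le\tau h(D-\Theta)+\zeta.$$
Finitely many such $h$ approximate all the functions $(|y|-t)_+$, $0\le t\le2M$, within $\zeta$. Hence, with probability tending to one,
$$\tau(|\bar D-\Theta|-t)_+\le\tau(|D-\Theta|-t)_++3\zeta\quad\text{for all }t\ge0.$$

Cap the singular values of $\bar D-\Theta$ at the level that reduces their average by $3\zeta$, or at zero if their average is smaller. The capped matrix satisfies the last inequality without the term $3\zeta$. The part removed has $\|\cdot\|_1\le3\zeta$ and $\|\cdot\|_\infty\le2M$. By (T3),
$$\nu(\bar D-\Theta)\le\nu(D-\Theta)+B\big(3\zeta(2M)^{p-1}\big)^{1/p}.$$

*Smoothing.* Smooth the step function defining $\bar D$ as in B.3, at a small fixed scale. Block endpoints are not atoms of $\mu$, so the limiting cost is arbitrarily small. This proves (14).

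#### B.6.3 Conclusion

Let $M=L\to\infty$ as in the theorem. The bracket in (14) lies between zero and $\nu(\Sigma)\le C$, so it tends to zero in quadratic mean. Together with (13) and $\nu(\Sigma-\Sigma\wedge M)\to0$, this proves the first two claims.

For the last claim, $(\hat\Sigma+\Sigma^*)/2$ is a function of $S$, so its loss is at least $\mathcal O$. The losses of $\hat\Sigma$ and $\Sigma^*$ are $\mathcal O+o_P(1)$, and $\mathcal O$ is bounded. For $1<p<\infty$, Schatten norms are uniformly convex with a modulus independent of dimension (McCarthy, 1967). Hence $\|\hat\Sigma-\Sigma^*\|_p\to0$ in probability. □

### B.7 Proposition 1

Let $y$ be $x_1$ expressed in an eigenbasis of $\Sigma$, with $\mathrm Ey_i^2=\sigma_i$. Besides Assumption 1, Ledoit assumes that $N^{-1}\sum\mathrm Ey_i^8\le B$, and that $\mathrm{Cov}(y_iy_j,y_ky_l)=0$ whenever $\{i,j\}$ and $\{k,l\}$ are disjoint. The first condition gives $\tau(\Sigma^4)\le B$.

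Let $Q$ be a symmetric contraction. By the second condition, the diagonal part of $y'Qy$ has variance $\sum Q_{ii}^2\mathrm{Var}(y_i^2)\le N\sqrt B$. The off-diagonal part has variance
$$2\sum_{i\ne j}Q_{ij}^2\sigma_i\sigma_j\le2\,\mathrm{tr}\,\Sigma^2\le2N\sqrt B.$$
Thus $\mathrm{Var}(y'Qy)\le6N\sqrt B$, which is Assumption 3 after enlarging the constant. □
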